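\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Md}{\mathbb{M}_{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\Tp}{\mathsf{T}}
\newcommand{\Sh}{\widehat{\mathcal{S}}_{B_T}}

\begin{document}
\title{\bfseries Strong consistency and optimal detection of long range dependence from discretely observed functional time series in manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ruiz-Medina and Crujeiras \cite{RC2} test for long range dependence (LRD) in a functional time series on a manifold, recorded with noise at $M$ sites and $T$ times. Their consistency theorem needs every memory exponent to exceed $1/4$, and $M$ to grow faster than $T^{3/2}$. We remove both restrictions and find the exact almost sure growth exponent of their statistic. We then determine how weak the memory can be and still be detected. For Gaussian and linear processes, any set of sites and any noise level, the minimax separation rate is $(TK)^{-r/(2r+1)}+T^{-r}$. Here $r$ is the smoothness of the short memory spectral factor, and $K$ is an explicit effective spatial dimension. Under a polynomially decaying spatial spectrum, random uniform sampling is a rate optimal design, and one test attains the rate without knowledge of the spatial smoothness or the noise level.
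\end{abstract}

\subsection*{Highlights}
\begin{itemize}
\item Consistency requires no balance between the spatial and temporal sample sizes. For Gaussian data, one site is enough.
\item Further sites make weaker memory detectable until $K$ reaches the order $T^{2r}$. From then on, noisy discrete data give the same rate as fully observed functions.
\end{itemize}

\section{Introduction}
\label{intro}

Most of the spectral theory of functional time series assumes short range dependence (SRD). The limit theory of the weighted periodogram operator in that case is due to \cite{PT}. Estimation of the spectral density operator from sparse and noisy measurements is treated in \cite{RP}.

Under LRD, the subspace carrying the strongest memory is estimated in \cite{LRS1}, and local Whittle estimation along a leading direction is studied in \cite{LRS2}. A consistent variance ratio test along such a direction is given in \cite{SS}. Consistent memory estimators for series with values in a metric space appear in \cite{SXS}. A spectral model in which the memory is an operator is introduced in \cite{RM}, and is applied to compact two--point homogeneous spaces in \cite{OR}. In this model the $n$th eigenspace of the Laplace--Beltrami operator has its own memory exponent $\alpha(n)$.

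A test of SRD against this alternative is proposed in \cite{RC1} for fully observed data. The work closest to ours is \cite{RC2}. There, each function is reconstructed by least squares from $M=T^{\gamma}$ noisy values, using $T^{\widetilde\alpha}$ eigenfunctions, and the bandwidth is $B_T=T^{-\beta}$. The main result, Theorem 3 in \cite{RC2}, states that the norm of the plug--in statistic $\Sh$ diverges almost surely (a.s.) if $1/4<l_\alpha\le\alpha(n)\le L_\alpha<1/2$ and
\begin{equation}
\min\{\gamma-\widetilde\alpha,\ 2s\widetilde\alpha/d\}>2-\beta(2l_\alpha-1/2),
\label{old}
\end{equation}
where $d$ is the dimension and $s>d/2$ is the Sobolev regularity of the data. Condition (\ref{old}) forces $\gamma>3/2$.

We improve this theorem in three steps.
\begin{enumerate}
\item Theorem \ref{th1} concerns the same statistic under weaker assumptions. For every $\gamma>0$ and all exponents with $\sup_n\alpha(n)<1$, it gives the exact a.s.\ growth exponent of $\|\Sh\|$. It also gives a threshold that eventually separates the two hypotheses.
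\item Theorem \ref{th2} finds, up to constants, the smallest value of $l_\alpha$ that any test can detect, for every $T$, every set of sites and every noise level.
\item Theorem \ref{th3} makes this rate explicit under random uniform sampling. With noise to signal ratio $\sigma^2/\theta$, it is
\begin{equation}
(TM)^{-\frac{r}{2r+1}}+\Big[T\big(\theta M/\sigma^2\big)^{\frac{d}{2s+d}}\Big]^{-\frac{r}{2r+1}}+T^{-r}.
\label{three}
\end{equation}
No other placement of the sites does better. The rate is attained, with no logarithmic loss, by a test that does not use $s$, $\theta$ or $\sigma$.
\end{enumerate}

To our knowledge, no detection boundary was available for this problem. For one scalar series, the optimal rate for the memory parameter is $T^{-r/(2r+1)}$ \cite{GRS,AG}, and our first pair of least favourable models adapts the localized pole used in those papers. The gain from $T$ to $TK$ parallels the gain from independent replicates in spectral density estimation \cite{CRZ}. Reading the memory from the periodogram averaged near zero goes back to \cite{Rob}. Our second statistic is related to the aggregation and wavelet methods of \cite{GRSu,AV}. An effective dimension of the same form as $K$ is familiar from regularized kernel tests \cite{HBM}.

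Section \ref{method} presents the model and the statistics. Section \ref{plugin} studies the plug--in statistic, and Section \ref{optimal} derives the optimal rates. Section \ref{conclusion} collects some final comments. Appendix \ref{appA} contains the spectral tools, and Appendix \ref{appB} the proofs.

\section{Methodological approach}
\label{method}

Let $\Md$ be a connected and compact two--point homogeneous space of dimension $d$, with normalized Riemannian measure $\nu$. Let $S_{n,1},\dots,S_{n,\Gamma_n}$ be a real orthonormal basis of the $n$th eigenspace of the Laplace--Beltrami operator, $n\ge0$. Put $P_n(x,y)=\sum_jS_{n,j}(x)S_{n,j}(y)$ and $\kk(N)=\sum_{n\le N}\Gamma_n$. We use the standard facts (see \cite{Gine,MM})
\begin{equation}
P_0\equiv1,\qquad P_n(x,x)=\Gamma_n,\qquad \kk(N)\asymp(1+N)^d.
\label{add}
\end{equation}
The symbol $\|\cdot\|_F$ denotes the Frobenius or Hilbert--Schmidt norm, $\|\cdot\|$ the Euclidean or operator norm, and $\preceq$ the order of symmetric matrices. Integrals in $\omega$ are over $[-\pi,\pi]$ unless stated otherwise. The positive constants $c,C$ may change from line to line.

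\subsection{The testing problem and the observation model}

Let $X=\{X_t(z),\ t\in\mathbb{Z},\ z\in\Md\}$ be a measurable, centered random field of finite variance, with
\begin{equation}
E[X_t(x)X_{t+h}(y)]=\sum_{n\ge0}P_n(x,y)\int e^{ih\omega}f_n(\omega)\,d\omega,\qquad f_n(\omega)=g_n(\omega)|\omega|^{-\alpha(n)}.
\label{model}
\end{equation}
The regular factors $g_n\ge0$ are even, and $\alpha(n)\ge0$. Write $l_\alpha=\inf_n\alpha(n)$ and $\alpha^*=\sup_n\alpha(n)$. We test
\[
H_0:\ \alpha^*=0\qquad\text{against}\qquad H_1:\ \alpha^*>0.
\]
The data are
\begin{equation}
Y_t(Z_i)=X_t(Z_i)+\varepsilon_{i,t},\qquad i=1,\dots,M,\quad t=0,\dots,T-1,
\label{obs}
\end{equation}
and $\mathbf{Y}_t\in\mathbb{R}^M$ denotes the vector observed at time $t$. The sites $Z_i$ are independent of $X$. Given $X$ and the sites, the errors are independent and centered, with variances at most $\sigma^2$. The value $\sigma=0$ is allowed.

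\subsection{The test statistics}

We first recall the statistic of \cite{RC2}. Let $\mathbf{B}$ be the $M\times k$ matrix of values, at the sites, of the $k=\kk(N)$ eigenfunctions of degree at most $N$. Let $\widehat X_t$ be the function with coefficient vector $(\mathbf{B}'\mathbf{B})^{-}\mathbf{B}'\mathbf{Y}_t$. Put $d_m=\sum_{t<T}\widehat X_te^{-it\omega_m}$, where $\omega_m=2\pi m/T$ runs over the $T$ Fourier frequencies in $(-\pi,\pi]$. Let $W$ be a probability density supported in $[-1,1]$, and let $W^{(T)}$ be the $2\pi$--periodization of $B_T^{-1}W(\cdot/B_T)$. With $b=\sqrt{B_T}$,
\begin{equation}
\Sh=\sqrt{TB_T}\;\mathcal{V}_T,\qquad
\mathcal{V}_T=\frac1b\int_{-b/2}^{b/2}\frac1{T^2}\sum_mW^{(T)}(\omega-\omega_m)\,d_m\otimes\overline{d_m}\;d\omega.
\label{stat}
\end{equation}

The optimal tests use a second statistic. Fix a nonzero $C^\infty$ function $\phi\ge0$ supported in $[1/4,3/4]$. For an integer $\ell\le T/8$ and an $M\times M$ matrix $Q\succeq0$, set
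\begin{equation}
\begin{gathered}
A_t=\ell^{-1/2}\sum_{h=0}^{\ell-1}\phi(h/\ell)\mathbf{Y}_{t+h},\\
D(Q,\ell)=\frac1{T-4\ell+1}\sum_{t=0}^{T-4\ell}(A_t-A_{t+3\ell})'\,Q\,(A_{t+\ell}-A_{t+2\ell}).
\end{gathered}
\label{D}
\end{equation}
Only products of disjoint time blocks occur, so the noise does not bias $D$. The lag weights are smooth and vanish near lag zero, which makes the contribution of short memory small.

\section{Theoretical results for the plug--in statistic}
\label{plugin}

\subsection{Assumptions}

In this section, the samples (\ref{obs}) for different $T$ are taken from one sequence $(Z_i)$ and one array $(\varepsilon_{i,t})$. We assume:
\begin{itemize}
\item[(i)] Each $g_n$ is continuous and positive at zero, $\sup_\omega\sum_n\Gamma_ng_n(\omega)<\infty$, and $\alpha^*<1$.
\item[(ii)] Each series $X_n(t)=\langle X_t,S_{n,1}\rangle$ is strictly stationary with finite fourth moment, and
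\[
\sum_{t_1,t_2,t_3}\operatorname{cum}\big(X_n(t_1),X_n(t_2),X_n(t_3),X_n(0)\big)^2<\infty.
\]
\item[(iii)] The sites are independent with law $\nu$, and $M\asymp T^\gamma$ for some $\gamma>0$. Moreover, $k\to\infty$, $k\log T/M\to0$, and $B_T=T^{-\beta}$ with $\beta\in(0,1)$.
\end{itemize}
These conditions hold in the setting of Theorem 3 in \cite{RC2}. Condition (i) follows from the continuity, positivity and covariance summability imposed there on the regular factor. Condition (ii) is a projection of the cumulant assumption inherited from \cite{RC1}. Condition (iii) follows from $\gamma>2\widetilde\alpha>0$. No Sobolev regularity is needed.

\subsection{Almost sure growth and consistency}

\begin{theorem}
\label{th1}
Under (i)--(iii), almost surely,
\begin{equation}
\lim_{T\to\infty}\frac{\log\|\Sh\|_F}{\log T}=\frac{1-\beta+\beta\alpha^*}{2},
\label{exponent}
\end{equation}
and $\|\Sh\|_F\le\sqrt{TB_T}\,B_T^{-\alpha^*/2}(\log T)^4$ for all large $T$. Consequently, the test that rejects $H_0$ when
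\[
\|\Sh\|_F>\sqrt{TB_T}\,(\log T)^4
\]
makes a.s.\ only finitely many errors, both under $H_0$ and under $H_1$.
\end{theorem}

The proof compares $\mathcal{V}_T$ with sums of squared moving averages that do not change while $T$ ranges over a dyadic block (see \ref{pth1}).

\begin{remark}
The limit (\ref{exponent}) is positive. Hence the conclusion of Theorem 3 in \cite{RC2} holds without (\ref{old}) and without $l_\alpha>1/4$. The norm also diverges under $H_0$, so it is the speed of divergence that identifies LRD.

By Parseval's identity, $\tr\mathcal{V}_T\le B_T^{-1/2}T^{-1}\sum_t\|\widehat X_t\|^2$. The order $B_T^{-l_\alpha-1/2}$, given for $E\mathcal{V}_T$ in Proposition 2 of \cite{RC2}, therefore cannot be reached when $E\|\widehat X_t\|^2$ is bounded. Our proofs use no result from \cite{RC1,RC2}.
\end{remark}

\section{Minimax analysis of the LRD testing problem}
\label{optimal}

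\subsection{Assumptions}

Uniform error bounds require a quantitative class of models. Fix $r>0$, $L>1$, $a\in(1/2,1)$ and $\kappa\ge3$. With $q=\lceil r\rceil-1$, let
\[
\|g\|_{C^r}=\max_{j\le q}\|g^{(j)}\|_\infty+\sup_{u\ne v}\frac{|g^{(q)}(u)-g^{(q)}(v)|}{|u-v|^{r-q}}
\]
be the H\"older norm on $[-\pi,\pi]$. Let $\mathcal{G}$ be the set of even functions with $g\ge1/L$ and $\|g\|_{C^r}\le L$. Let $\lambda_n>0$ be any spatial spectrum with $\sum_n\Gamma_n\lambda_n<\infty$. In place of (i)--(iii), we now assume:
\begin{itemize}
\item[(iv)] For every $n$, $g_n/\lambda_n\in\mathcal{G}$ and $\alpha(n)\le a$.
\item[(v)] Given the sites, the observations are linear combinations, possibly infinite, of independent variables with mean zero, variance one and fourth moment at most $\kappa$.
\end{itemize}
Condition (v) covers Gaussian data. It also covers linear processes with independent innovation scores, when the scores and the errors have bounded kurtosis.

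Until Section \ref{uniform} the sites are arbitrary and fixed. Put $\mathbf{P}_n=(P_n(Z_i,Z_{i'}))_{i,i'\le M}$ and $\Sigma=\sum_n\lambda_n\mathbf{P}_n$. Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $\Sigma$. The effective dimension and the rate are
\begin{equation}
K_Z=\sum_i\Big(\frac{\mu_i}{\mu_i+\sigma^2}\Big)^2,\qquad \rho(T,K)=(TK)^{-\frac r{2r+1}}+T^{-r}.
\label{rate}
\end{equation}
Constants in this section may depend on $r,L,a,\kappa,\phi$. They never depend on $T$, $M$, $\sigma$, $(\lambda_n)$ or the sites.

\subsection{Bounds under the null and the alternative}

For $Q\succeq0$ with $\tau=\tr(Q\Sigma)>0$, the weights $w_n=\lambda_n\tr(Q\mathbf{P}_n)/\tau$ are nonnegative and sum to one. Define the average memory
\[
\overline\alpha_Q=\sum_nw_n\alpha(n)\ \ge\ l_\alpha.
\]
Put $\Upsilon(x)=\kappa/x^2$. For Gaussian data one may take $\Upsilon(x)=3e^{-x/4}$ instead.

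\begin{proposition}
\label{pr1}
Under (iv)--(v), there are constants $c_0\in(0,1/8]$, $C_0$ and $\ell_0$ with the following property. Suppose that $K>0$ and $x\ge1$ satisfy
\begin{equation}
\|Q^{1/2}(\Sigma+\sigma^2I)Q^{1/2}\|_F\le\tau K^{-1/2},\qquad \|Q^{1/2}\Sigma Q^{1/2}\|\le\tau K^{-2/3},
\label{Qcond}
\end{equation}
\begin{equation}
\ell_0\le\ell\le\ell_*(K,x):=\min\Big\{(TK/x^2)^{\frac1{2r+1}},\ c_0Tx^{-\frac1{1-a}}\Big\}.
\label{lcond}
\end{equation}
Then, with probability at least $1-\Upsilon(x)$,
\[
D(Q,\ell)\ge\tau\,(c_0\overline\alpha_Q-C_0\ell^{-r}),
\]
and, under $H_0$, also $D(Q,\ell)\le C_0\tau\ell^{-r}$.
\end{proposition}

The main point of the proof is that the extra variability due to long memory is absorbed by the increase in the mean. This holds for all profiles $\alpha(\cdot)$, even when $\ell$ is of order $T$ (see \ref{ppr1}).

\begin{proposition}
\label{pr2}
For $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Given $T\ge2$ and $K>0$, there are two Gaussian fields satisfying (iv), one under $H_0$ and one with
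\[
l_\alpha=\alpha^*\ge c_\delta\min\{1,\rho(T,K)\},
\]
such that, with $N(0,\sigma^2)$ errors and any sites with $K_Z\le K$, the two laws of the data are within total variation distance $\delta$. If $K\ge T^{2r}$, then $(X_0,\dots,X_{T-1})$ has exactly the same law under both fields.
\end{proposition}

The two fields are constructed in \ref{ppr2}.

\subsection{Consistency at the optimal rate}

Let $Q_Z=\Sigma(\Sigma+\sigma^2I)^{-2}$, with the Moore--Penrose inverse if $\sigma=0$, and let $\ell=\lfloor\ell_*(K_Z,x)\rfloor$. The test $\mathcal{T}_x$ rejects $H_0$ when $\ell\ge\ell_0$ and
\[
D(Q_Z,\ell)>C_0K_Z\,\ell^{-r}.
\]

\begin{theorem}
\label{th2}
For $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that the following holds for all $T\ge2$, $M\ge1$, $\sigma\ge0$, all spectra $(\lambda_n)$ and all sites, over the class (iv)--(v).
\begin{itemize}
\item[(a)] For $x=\sqrt{\kappa/\delta}$, the test $\mathcal{T}_x$ has level $\delta$. Its power is at least $1-\delta$ whenever $\overline\alpha_{Q_Z}\ge C_\delta\,\rho(T,K_Z)$, and in particular whenever $l_\alpha\ge C_\delta\,\rho(T,K_Z)$.
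\item[(b)] For every test of $H_0$ against $l_\alpha\ge c_\delta\min\{1,\rho(T,K_Z)\}$, the two maximal error probabilities add up to at least $1-\delta$.
\end{itemize}
\end{theorem}

\begin{corollary}
\label{cor1}
Let the data be Gaussian, with a fixed model satisfying (iv) and fixed $\sigma$. For each $T$, take any $M(T)\ge1$ and any sites. Then the tests $\mathcal{T}_{8\log T}$ make a.s.\ only finitely many errors under $H_0$, and under every alternative with $l_\alpha>0$.
\end{corollary}

Both statements are deduced from Propositions \ref{pr1} and \ref{pr2} in \ref{pth2}.

\begin{remark}
For fully observed data the separation rate is $T^{-r}$. The lower bound is the last assertion of Proposition \ref{pr2}. For the upper bound, apply Theorem \ref{th2} with $\sigma=0$ and $M\ge T^{2r}$ distinct sites. Then $K_Z=\operatorname{rank}\Sigma=M$, since the eigenfunctions span a dense subspace of $C(\Md)$. Discrete observation thus loses nothing in rate if and only if $K_Z\gtrsim T^{2r}$.
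\end{remark}

\subsection{Random uniform sampling and adaptation}
\label{uniform}

Fix $0<s_0<s_1$, and consider the spectra of Mat\'ern type
\begin{equation}
\lambda_n=\theta\,\kk(n)^{-1-2s/d}\asymp\theta(1+n)^{-d-2s},\qquad \theta>0,\quad s\in[s_0,s_1].
\label{matern}
\end{equation}
Assume that all errors have conditional variance exactly $\sigma^2$, where $0\le\sigma^2\le\theta M$. Put
\[
K_*=\min\Big\{M,\ (\theta M/\sigma^2)^{\frac d{2s+d}}\Big\},
\]
so that $\rho(T,K_*)$ has the order (\ref{three}). From now on constants may also depend on $\Md,s_0,s_1$ and $\delta$.

The test compares least squares fits at successive resolutions. Let $N_0=0$ and $k_0=1$. For $j\ge1$, let $N_j$ be the least integer such that $k_j:=\kk(N_j)\ge8k_{j-1}$. Let $J$ be the largest $j$ with $k_j\le\delta M/5$, or $J=0$ if there is none. Let $\mathbf{B}_j$ be the matrix $\mathbf{B}$ for $N=N_j$, and $\Pi_j$ the orthogonal projection onto its column space. With $\Pi_{-1}=0$, define for $0\le j\le J$
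\[
Q_j=\Pi_j-\Pi_{j-1},\qquad \widehat v_j=\frac1{k_j(T-1)}\sum_{t=0}^{T-2}\|Q_j(\mathbf{Y}_{t+1}-\mathbf{Y}_t)\|^2,
\]
and $\ell_j=\big\lfloor c_1\min\{(Tk_j)^{1/(2r+1)},T\}\big\rfloor$. Select the first resolution at which the variance has levelled off,
\[
\widehat\jmath=\min\{j:\ \widehat v_j\le2\Lambda^2\,\widehat v_J\}.
\]
Reject $H_0$ when $T\ge T_0$ and
\begin{equation}
D(Q_{\widehat\jmath},\ell_{\widehat\jmath})>C_1\,k_{\widehat\jmath}\,\widehat v_{\widehat\jmath}\,\ell_{\widehat\jmath}^{-r}.
\label{adaptive}
\end{equation}

\begin{theorem}
\label{th3}
For $\delta\in(0,1)$ there are positive constants $c_1,C_1,\Lambda,T_0,c_\delta,C_\delta$, not depending on $T,M,s,\theta,\sigma$, such that the following holds under (iv), (v) and (\ref{matern}).
\begin{itemize}
\item[(a)] If the sites are independent with law $\nu$, the test (\ref{adaptive}) has level $\delta$. Its power is at least $1-\delta$ whenever $l_\alpha\ge C_\delta\,\rho(T,K_*)$.
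\item[(b)] For any deterministic or random choice of the $M$ sites, and any test of $H_0$ against $l_\alpha\ge c_\delta\,\rho(T,K_*)$, the two maximal error probabilities add up to at least $1-\delta$. This remains true if $s,\theta,\sigma$ are known.
\end{itemize}
\end{theorem}

The proof shows that, with high probability, $\widehat\jmath$ falls in a deterministic set of bounded size. This is why adaptation costs no logarithmic factor (see \ref{pth3}).

\section{Concluding remarks}
\label{conclusion}

The three terms of (\ref{three}) correspond to three obstacles. The first dominates when the sites are few and the measurements precise. The second dominates when noise hides the fine spatial scales. The third dominates when the record is too short, since a weak pole can then be imitated exactly by an SRD model at all observed lags. For instance, on the sphere with $d=2$, $s=3$, $r=2$ and a fixed noise level, the boundary is $T^{-2/5}M^{-1/10}+T^{-2}$. The tests of Section \ref{optimal} depend only on differences in time, so they are unaffected by an unknown mean function.

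The optimality results assume a linear structure and H\"older smoothness, which Theorem \ref{th1} does not. They treat $r,L,a,\kappa$ as given, and they identify the rate but not the sharp constant. The thresholds produced by the proofs are conservative, and we have not studied their numerical calibration. Sites that move over time are not covered.

\appendix
\section*{Appendix}

\section{Spectral background}
\label{appA}

Let $\widehat\phi(u)=\int\phi(y)e^{iuy}dy$ and $\Phi_\ell(\omega)=\ell^{-1}|\sum_h\phi(h/\ell)e^{ih\omega}|^2$. By Poisson summation, the sum over $h$ equals $\ell\sum_{j\in\mathbb{Z}}\widehat\phi(\ell(\omega+2\pi j))$. Since $\widehat\phi$ is a Schwartz function, for every $p>0$ and uniformly in $|\omega|\le\pi$,
\begin{equation}
\Phi_\ell(\omega)=\ell|\widehat\phi(\ell\omega)|^2+O(\ell^{-p}),\qquad \Phi_\ell(\omega)\le C_p\,\ell(1+\ell|\omega|)^{-p}.
\label{Phi}
\end{equation}
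As $\phi\ge0$, we also have $\Phi_\ell(\omega)\ge c\ell$ for $|\omega|\le1/\ell$ and large $\ell$. Put
\[
\Psi_\ell(\omega)=2\Phi_\ell(\omega)(\cos\ell\omega-\cos2\ell\omega).
\]

\begin{lemma}
\label{lem1}
For all large $\ell$, uniformly in $g\in\mathcal{G}$ and $\alpha\in[0,a]$,
\[
\Big|\int\Psi_\ell\,g\,d\omega\Big|\le C\ell^{-r},\qquad \int\Psi_\ell\,g\,|\omega|^{-\alpha}d\omega\ge\ell^\alpha(c\alpha-C\ell^{-r}).
\]
\end{lemma}

\noindent\emph{Proof.} Let $\psi(u)=2|\widehat\phi(u)|^2(\cos u-\cos2u)$ and $I_j(\alpha)=\int_{\mathbb{R}}\psi(u)u^j|u|^{-\alpha}du$. Expand $g$ at zero with remainder $O(|\omega|^r)$, use (\ref{Phi}), and substitute $u=\ell\omega$. This gives
\[
\ell^{-\alpha}\int\Psi_\ell\,g\,|\omega|^{-\alpha}d\omega=\sum_{0\le j<r}\frac{g^{(j)}(0)}{j!}\,\ell^{-j}I_j(\alpha)+O(\ell^{-r}).
\]
The function $\psi$ is the Fourier transform of a smooth function supported in $\{1/2\le|y|\le5/2\}$. Hence $I_j(0)=0$ for all $j$. The derivative of $I_j$ is bounded on $[0,a]$, so $|I_j(\alpha)|\le C\alpha$. The right side is therefore $g(0)I_0(\alpha)+O(\alpha/\ell+\ell^{-r})$.

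For $0<\alpha<1$, the Fourier transform of $|u|^{-\alpha}$ is $2\Gamma(1-\alpha)\sin(\pi\alpha/2)|y|^{\alpha-1}$, where $\Gamma(\cdot)$ is Euler's function. Thus
\[
I_0(\alpha)=4\Gamma(1-\alpha)\sin\frac{\pi\alpha}2\iint\phi(y)\phi(y')\big[(1+y-y')^{\alpha-1}-(2+y-y')^{\alpha-1}\big]dy\,dy'.
\]
The bracket is at least $4(1-a)/25$, and $\Gamma(1-\alpha)\sin(\pi\alpha/2)\ge\alpha$. So $I_0(\alpha)\ge c\alpha$, and both claims follow. \hfill$\square$

\medskip
For an even integrable $f$, let $\Tp(f)$ be the Toeplitz matrix with entries $\int e^{i(t-u)\omega}f(\omega)d\omega$, of any order at most $T$. If $0\le f\le\widetilde f$, then $0\preceq\Tp(f)\preceq\Tp(\widetilde f)$. We often use that $\|\cdot\|_F$ is monotone on positive semidefinite matrices. The entrywise bound and Parseval's identity give
\begin{equation}
\|\Tp(f)\|_F\le\min\big\{T\|f\|_{L^1},\ \sqrt{2\pi T}\,\|f\|_{L^2}\big\}.
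\label{toep}
\end{equation}

\begin{lemma}
\label{lem2}
Let $a\in(1/2,1)$ and $1\le\ell\le T$. Then
\[
T^{-1}\|\Tp(\Phi_\ell|\omega|^{-\alpha})\|_F\le
\begin{cases}
C\ell^\alpha(\ell/T)^{1/2},&0\le\alpha\le1/4,\\
C\ell^\alpha(\ell/T)^{1-a},&0\le\alpha\le a.
\end{cases}
\]
\end{lemma}

\noindent\emph{Proof.} If $\alpha\le1/4$, then $\int\Phi_\ell^2|\omega|^{-2\alpha}d\omega\le C\ell^{1+2\alpha}$ by (\ref{Phi}), and (\ref{toep}) applies. In general, (\ref{Phi}) with $p=1$ gives $\Phi_\ell|\omega|^{-\alpha}\le C\ell^{1+\alpha-a}|\omega|^{-a}$. Apply the $L^1$ bound in (\ref{toep}) on $|\omega|\le1/T$, and the $L^2$ bound elsewhere. This yields $\|\Tp(|\omega|^{-a})\|_F\le CT^a$. \hfill$\square$

\medskip
The last lemma is the standard deviation bound for quadratic forms.

\begin{lemma}
\label{lem3}
Under (v), let $U$ be a linear function of the data with covariance matrix $\mathbf{C}$, and let $\mathbf{H}$ be symmetric. Given the sites,
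\[
P\big(|U'\mathbf{H}U-EU'\mathbf{H}U|>x\|\mathbf{H}\|\,\|\mathbf{C}\|_F\big)\le\Upsilon(x),\qquad x>0.
\]
\end{lemma}

\noindent\emph{Proof.} Write $U=\mathbf{A}\xi$, with $\xi$ the variables in (v), and put $H=\mathbf{A}'\mathbf{H}\mathbf{A}$. Then $\|H\|_F^2=\tr(\mathbf{HCHC})\le\|\mathbf{H}\|^2\|\mathbf{C}\|_F^2$. Also
\[
\operatorname{Var}(\xi'H\xi)=2\sum_{i\ne j}H_{ij}^2+\sum_i(E\xi_i^4-1)H_{ii}^2\le\kappa\|H\|_F^2,
\]
so Chebyshev's inequality applies. In the Gaussian case, diagonalize $H$ and use $\log Ee^{u(\xi_1^2-1)}\le2u^2$ for $|u|\le1/4$. This gives $E\exp\{\pm(\xi'H\xi-\tr H)/(4\|H\|_F)\}\le e^{1/8}$, and Markov's inequality applies. \hfill$\square$

\section{Proof of the results}
\label{appB}

\subsection{Proof of Theorem \ref{th1}}
\label{pth1}

Constants here may depend on the model, and $T$ is large. Let $R$ be the power of two with $R\le T<2R$, so that $cR^\gamma\le M\le CR^\gamma$.

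Let $G=\mathbf{B}'\mathbf{B}/M$. Theorem 1 of \cite{CDL} states that, for $k$ orthonormal functions whose squares add up to at most $\bar k$, evaluated at $M$ independent points with law $\nu$,
\[
P(\|G-I\|>1/2)\le2k\exp(-cM/\bar k)
\]
with an absolute constant $c>0$. By (\ref{add}) we can take $\bar k=k$. By (iii) and the Borel--Cantelli lemma, a.s.\ $\|G-I\|\le1/2$ for all large $T$. The pathwise inequalities below are for such $T$.

Put $v_T(\xi)=\int_{-b/2}^{b/2}W^{(T)}(\omega-\xi)d\omega$. Since $B_T=b^2$, we have $1\{|\xi|\le b/4\}\le v_T(\xi)\le1\{|\xi|\le b\}$ on $[-\pi,\pi]$. For a real sequence $y$, define
\[
\widehat y_m=\sum_{t<T}y_te^{-it\omega_m},\qquad |y|_T^2=\frac1{bT^2}\sum_mv_T(\omega_m)|\widehat y_m|^2.
\]
The operator $\mathcal{V}_T$ is positive, and $\langle\mathcal{V}_Tu,u\rangle=|(\langle\widehat X_t,u\rangle)_t|_T^2$ for real $u$. Parseval's identity on $\mathbb{Z}/T\mathbb{Z}$ gives, for real weights $(c_h)$,
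\begin{equation}
\sum_{t=0}^{T-1}\Big(\sum_{h=0}^{\ell-1}c_h\,y_{(t+h)\bmod T}\Big)^2=\frac1T\sum_m\Big|\sum_{h=0}^{\ell-1}c_he^{ih\omega_m}\Big|^2|\widehat y_m|^2.
\label{pars}
\end{equation}
By (i) and (\ref{add}), the covariance matrix of consecutive values of $Y_\cdot(Z_i)$, given the sites, is dominated by that of a stationary series with spectral density $C|\omega|^{-\alpha^*}$.

\medskip
\noindent\emph{Upper bound.} For $y\in\mathbb{C}^M$ we have $\|(\mathbf{B}'\mathbf{B})^{-1}\mathbf{B}'y\|^2\le2\|y\|^2/M$. Therefore
\[
\|\mathcal{V}_T\|_F\le\tr\mathcal{V}_T\le\frac2M\sum_{i\le M}|Y_\cdot(Z_i)|_T^2.
\]
Take $\ell=\lfloor R^{\beta/2}\rfloor$ and $c_h=1$ in (\ref{pars}). Then $c\le b\ell\le1$, and $|\sum_{h<\ell}e^{ih\xi}|\ge\ell/2$ for $|\xi|\le b$. At most $\ell$ of the windows in (\ref{pars}) wrap around, and each of these splits into two ordinary sums. With $y_t^*=\max_{1\le j\le\ell}|y_t+\dots+y_{t+j-1}|$, we obtain
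\[
|y|_T^2\le\frac C{R\ell}\Big\{\sum_{t<2R}(y_t^*)^2+\ell(y_0^*)^2\Big\}=:U_R(y).
\]

Let $y=Y_\cdot(Z_i)$. A sum of $j\le\ell$ consecutive terms has second moment at most $Cj^{1+\alpha^*}\le Cj\ell^{\alpha^*}$. Every initial segment of a window is a union of at most $1+\log_2\ell$ dyadic blocks. The Cauchy--Schwarz inequality, followed by summation over all dyadic blocks, gives the Rademacher--Menshov bound
\[
E(y_t^*)^2\le C(\log R)^2\ell^{1+\alpha^*}.
\]
For all $T\in[R,2R)$, the norm $\|\mathcal{V}_T\|_F$ is thus bounded by the single variable $CR^{-\gamma}\sum_{i\le CR^\gamma}U_R(Y_\cdot(Z_i))$, whose mean is at most $C(\log R)^2\ell^{\alpha^*}$. This variable exceeds $(\log R)^4\ell^{\alpha^*}$ with probability $O((\log R)^{-2})$, which is summable over powers of two. Since $\ell\le1/b$, a.s.\ $\|\mathcal{V}_T\|_F\le(\log T)^4b^{-\alpha^*}$ for all large $T$.

\medskip
\noindent\emph{Lower bound.} Fix $\beta'\in(\beta,1)$, $\eta\in(0,\gamma)$, and $n$ with $\alpha(n)>\alpha^*-\eta$. For large $T$, the function $S_{n,1}$ belongs to the sieve. Let $e$ be its coordinate vector, and let $u$ be the function with coefficient vector $Ge$. Then $\|u\|\le3/2$, and the normal equations give
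\[
\langle\widehat X_t,u\rangle=\frac1M\sum_{i\le M}S_{n,1}(Z_i)Y_t(Z_i)=:y_t^{M}.
\]
Hence $\|\mathcal{V}_T\|_F\ge\frac49|y^M|_T^2$.

Now take $\ell=\lceil R^{\beta'/2}\rceil$, and define the Hilbert seminorm
\[
[y]_R^2=\frac1{R\ell}\sum_{0\le t<R/2}\Big(\sum_h\phi(h/\ell)y_{t+h}\Big)^2.
\]
None of these windows wraps around in (\ref{pars}). Split the frequencies at $b/4$ and use (\ref{Phi}) to get
\begin{equation}
[y]_R^2\le C\ell b\,|y|_T^2+C_p(\ell b)^{-p}\sum_{t<T}y_t^2.
\label{compare}
\end{equation}
Since $E\sum_{t<T}(y_t^M)^2\le CT$, this sum is a.s.\ at most $T^3$ for large $T$. As $\ell b\asymp T^{(\beta'-\beta)/2}$, the last term of (\ref{compare}) tends to zero for $y=y^M$ when $p$ is large.

We next bound $[X_n]_R$ from below. By (i),
\[
E[X_n]_R^2=\tfrac12\int\Phi_\ell f_n\,d\omega\ge c\ell^{\alpha(n)}.
\]
The variance of $[X_n]_R^2$ equals $2R^{-2}\|\Tp(\Phi_\ell f_n)\|_F^2$ plus a cumulant term, where the matrix has order $R/2$. By Lemma \ref{lem2}, the first part is $O(\ell^{2\alpha(n)}(\ell/R)^{2-2a})$ for any $a\in(\max\{1/2,\alpha^*\},1)$. The coefficients of the quadratic form $[\cdot]_R^2$ are $O(1/R)$ and vanish at lags beyond $\ell$. So, once one time index is fixed, the cumulant term involves at most $4R\ell^2$ triples. By (ii) and the Cauchy--Schwarz inequality, it is at most
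\[
CR^{-2}\cdot R\cdot(R\ell^2)^{1/2}=O(R^{-(1-\beta')/2}).
\]
Chebyshev's inequality and the Borel--Cantelli lemma, along powers of two, show that a.s.\ $[X_n]_R^2\ge c\ell^{\alpha(n)}$ for large $R$.

Finally, $y^M-X_n=M^{-1}\sum_{i\le M}\zeta_i$, with $\zeta_i=S_{n,1}(Z_i)Y_\cdot(Z_i)-X_n$. The $\zeta_i$ are martingale differences for the filtration generated by $X$ and the first $i$ sites with their errors. Moreover, $E[\zeta_i]_R^2\le C\int\Phi_\ell|\omega|^{-\alpha^*}d\omega\le C\ell^{\alpha^*}$. Doob's inequality gives
\begin{equation}
P\Big(\max_{cR^\gamma\le M\le CR^\gamma}[y^M-X_n]_R^2>R^{-\eta}\ell^{\alpha^*}\Big)\le CR^{\eta-\gamma}.
\label{doob}
\end{equation}
This is summable over powers of two, and $R^{-\eta}\ell^{\alpha^*}=o(\ell^{\alpha(n)})$. Hence a.s.\ $[y^M]_R^2\ge c\ell^{\alpha(n)}$ for large $T$. By (\ref{compare}),
\[
\liminf_{T\to\infty}\frac{\log\|\mathcal{V}_T\|_F}{\log T}\ge\frac{\beta'(\alpha^*-\eta)}2-\frac{\beta'-\beta}2\qquad\text{a.s.}
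\]
Let $\beta'\downarrow\beta$ and $\eta\downarrow0$ along sequences. Together with the upper bound, this proves (\ref{exponent}). The assertion about the test follows from the upper bound if $\alpha^*=0$, and from (\ref{exponent}) otherwise. \hfill$\square$

\medskip
If $\gamma>1$, as in \cite{RC2}, one can take $\eta<\gamma-1$ and sum (\ref{doob}) over all $T$. The lower bound, and hence the divergence, then holds even if the sites and the errors are drawn afresh for each $T$.

\subsection{Proof of Proposition \ref{pr1}}
\label{ppr1}

Put $\Delta=\sum_nw_n\alpha(n)\ell^{\alpha(n)}\ge\overline\alpha_Q$. We use the inequality $\ell^\alpha-1\le\alpha\ell^\alpha\log\ell$.

\medskip
\noindent\emph{The mean.} For $|h|\ge\ell$, the vectors $A_t$ and $A_{t+h}$ involve different errors. Hence
\[
E[A_t'QA_{t+h}]=\sum_n\tr(Q\mathbf{P}_n)\int\Phi_\ell f_n\cos(h\omega)\,d\omega.
\]
It follows that $ED=\tau\sum_nw_n\int\Psi_\ell\,(f_n/\lambda_n)\,d\omega$. By Lemma \ref{lem1}, $|ED|\le C\tau\ell^{-r}$ under $H_0$. In general, if $\ell_0$ is large,
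\begin{equation}
ED/\tau\ge c\Delta-C\ell^{-r}(1+\Delta\log\ell)\ge c'\Delta-C\ell^{-r}.
\label{mean}
\end{equation}

\medskip
\noindent\emph{The fluctuation.} Stack the vectors $Q^{1/2}A_t$, $0\le t\le T-\ell$, into a vector $U$ with covariance matrix $\mathbf{C}$. Then $D=U'\mathbf{H}U$ for a symmetric $\mathbf{H}$ with $\|\mathbf{H}\|\le4/(T-4\ell+1)\le8/T$. By Lemma \ref{lem3}, with probability at least $1-\Upsilon(x)$,
\begin{equation}
|D-ED|\le8x\|\mathbf{C}\|_F/T.
\label{dev}
\end{equation}
Let $\Xi_n=\lambda_nQ^{1/2}\mathbf{P}_nQ^{1/2}\succeq0$, so that $\tr\Xi_n=\tau w_n$. Let $\Tp_n=\Tp(\Phi_\ell|\omega|^{-\alpha(n)})$. In terms of Kronecker products,
\[
\mathbf{C}\preceq L\sum_n\Tp_n\otimes\Xi_n+\frac{\sigma^2}{2\pi}\Tp(\Phi_\ell)\otimes Q.
\]
By Lemma \ref{lem2} and (\ref{Qcond}), the last term has Frobenius norm at most $C\tau\sqrt{T\ell/K}$.

Let $\mathcal{N}=\{n:\alpha(n)\le\min(r,1)/4\}$. Outside $\mathcal{N}$ the exponents are bounded away from zero. The triangle inequality, the bound $\|\Xi_n\|_F\le\tau w_n$ and Lemma \ref{lem2} give
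\[
\Big\|\sum_{n\notin\mathcal{N}}\Tp_n\otimes\Xi_n\Big\|_F\le CT(\ell/T)^{1-a}\tau\Delta.
\]
Since $\tr(\Xi_n\Xi_{n'})\ge0$, Lemma \ref{lem2} also gives
\[
\Big\|\sum_{n\in\mathcal{N}}\Tp_n\otimes\Xi_n\Big\|_F^2=\sum_{n,n'\in\mathcal{N}}\tr(\Tp_n\Tp_{n'})\tr(\Xi_n\Xi_{n'})\le CT\ell\,\Big\|\sum_{n\in\mathcal{N}}\ell^{\alpha(n)}\Xi_n\Big\|_F^2.
\]
The last norm is at most $\tau K^{-1/2}+\|\Xi\|_F$, where $\Xi=\sum_{n\in\mathcal{N}}(\ell^{\alpha(n)}-1)\Xi_n\succeq0$. We have $\tr\Xi\le\tau\Delta\log\ell$ and, by (\ref{Qcond}), $\|\Xi\|\le\ell^{r/4}\tau K^{-2/3}$. Thus
\[
\|\Xi\|_F^2\le\|\Xi\|\tr\Xi\le C\tau^2\Delta\,\ell^{r/3}K^{-2/3}.
\]
Collecting these bounds,
\[
\frac{x\|\mathbf{C}\|_F}{T\tau}\le C\Big\{\Big(\frac{x^2\ell}{TK}\Big)^{1/2}+\Big(\Delta\,\ell^{r/3}\frac{x^2\ell}{TK^{2/3}}\Big)^{1/2}+x\Big(\frac\ell T\Big)^{1-a}\Delta\Big\}.
\]

By (\ref{lcond}), $x^2\ell/(TK)\le\ell^{-2r}$ and $x(\ell/T)^{1-a}\le c_0^{1-a}$. Also $x^2\ell/T\le1$, because $1/(1-a)>2$. Hence
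\[
\frac{x^2\ell}{TK^{2/3}}=\Big(\frac{x^2\ell}T\Big)^{1/3}\Big(\frac{x^2\ell}{TK}\Big)^{2/3}\le\ell^{-4r/3}.
\]
On the event (\ref{dev}) we conclude that
\[
|D-ED|/\tau\le C\big\{\ell^{-r}+(\Delta\ell^{-r})^{1/2}+c_0^{1-a}\Delta\big\},
\]
where $C$ does not depend on $c_0$. For small $c_0\le c'/2$, the right side is at most $c'\Delta/2+C'\ell^{-r}$. With (\ref{mean}), this proves the first claim. Under $H_0$ we have $\Delta=0$, which proves the second. \hfill$\square$

\subsection{Proof of Proposition \ref{pr2}}
\label{ppr2}

In this proof, let
\[
b=\max\big\{\min\{1,(TK)^{-1/(2r+1)}\},\ 1/T\big\},\qquad \alpha=\epsilon b^r,
\]
where $\epsilon\in(0,1/4]$ is small. Then $\alpha\ge\frac\epsilon2\min\{1,\rho(T,K)\}$. Let $\chi$ be smooth and even, with $1\{|u|\le1/2\}\le\chi(u)\le1\{|u|\le1\}$. The alternative is the Gaussian field with $f_n=\lambda_nF_1$, where
\[
F_1(\omega)=\exp\{-\alpha\,\chi(\omega/b)\log|\omega/b|\}\ge1.
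\]

We first check (iv). We have $F_1=e^{\alpha\vartheta}|\omega|^{-\alpha}$, with
\[
\vartheta(\omega)=\log b+\vartheta_0(\omega/b),\qquad \vartheta_0(u)=(1-\chi(u))\log|u|.
\]
The function $\vartheta_0$ is smooth, each of its derivatives of positive order is bounded, and $|\vartheta_0'(u)|\le C/(1+|u|)$. So $\vartheta_0^{(q)}$ is H\"older of order $r-q$ on all of $\mathbb{R}$, also when $q=0$. Together with $\|\vartheta\|_\infty\le C\log(2/b)$, this gives $\|\vartheta\|_{C^r}\le Cb^{-r}$. The H\"older norm is submultiplicative up to a constant. The exponential series then yields $\|e^{\alpha\vartheta}-1\|_{C^r}\le C\epsilon$. As $L>1$, we have $e^{\alpha\vartheta}\in\mathcal{G}$ for small $\epsilon$.

The function $F_1-1$ vanishes outside $[-b,b]$. On that interval it is at most $\alpha|b/\omega|^{1/4}\log|b/\omega|$. Therefore
\begin{equation}
\|F_1-1\|_{L^1}\le C\alpha b,\qquad \|F_1-1\|_{L^2}^2\le C\alpha^2b.
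\label{bump}
\end{equation}

\noindent\emph{Case $K<T^{2r}$.} Here $TKb^{2r+1}\le1$. Take $f_n=\lambda_n$ as the null. The covariance matrices of the data are
\[
\mathbf{C}_0=I_T\otimes(2\pi\Sigma+\sigma^2I),\qquad \mathbf{C}_1=\mathbf{C}_0+\Tp(F_1-1)\otimes\Sigma.
\]
They have the same range, to which we restrict. Let $u_i\ge0$ be the eigenvalues of $\mathbf{C}_0^{-1/2}(\mathbf{C}_1-\mathbf{C}_0)\mathbf{C}_0^{-1/2}$. By (\ref{toep}) and (\ref{bump}), the Kullback--Leibler divergence of the alternative from the null is
\[
\frac12\sum_i\{u_i-\log(1+u_i)\}\le\frac14\sum_iu_i^2\le\frac14\|\Tp(F_1-1)\|_F^2K_Z\le CTK\alpha^2b\le C\epsilon^2.
\]
Pinsker's inequality gives the claim for small $\epsilon$.

\medskip
\noindent\emph{Case $K\ge T^{2r}$.} Here $b=1/T$. Let $F_0$ be the Fourier partial sum of $F_1$ of degree $T-1$. By (\ref{bump}), the Fourier coefficients of $F_1-1$ are $O(\alpha/T)$. Each of the $2T-1$ exponentials involved has $C^r$ norm $O(T^r)$. Hence $\|F_0-1\|_{C^r}\le C\alpha T^r=C\epsilon$, and $F_0\in\mathcal{G}$ for small $\epsilon$. The Gaussian field with $f_n=\lambda_nF_0$ satisfies $H_0$, and its covariances vanish from lag $T$ on. At all lags $|h|<T$ they equal those of the alternative. The two laws of $(X_0,\dots,X_{T-1})$ therefore coincide. \hfill$\square$

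\subsection{Proof of Theorem \ref{th2} and Corollary \ref{cor1}}
\label{pth2}

For $Q=Q_Z$, the nonzero eigenvalues of $Q^{1/2}(\Sigma+\sigma^2I)Q^{1/2}$ are $\mu_i/(\mu_i+\sigma^2)$. Those of $Q^{1/2}\Sigma Q^{1/2}$ are their squares. Hence $\tau=K_Z$, the first norm in (\ref{Qcond}) equals $K_Z^{1/2}$, and the second is at most $\min\{1,K_Z\}\le K_Z^{1/3}$. So (\ref{Qcond}) holds with $K=K_Z$.

Suppose that $\ell\ge\ell_0$. By Proposition \ref{pr1}, $\mathcal{T}_x$ has level $\Upsilon(x)$, and its power is at least $1-\Upsilon(x)$ when $\overline\alpha_{Q_Z}>2C_0\ell^{-r}/c_0$. For $x=\sqrt{\kappa/\delta}$ we have $\ell_*^{-r}\asymp\rho(T,K_Z)$, with constants depending on $\delta$. This gives (a). If $\ell<\ell_0$, the test never rejects and $\rho(T,K_Z)$ is bounded below. The alternative in (a) is then empty for large $C_\delta$. Part (b) is Proposition \ref{pr2} with $K=K_Z$.

For the corollary, $\Sigma\succeq\lambda_0\mathbf{P}_0$ gives $\mu_1\ge\lambda_0M\ge\lambda_0$. Thus $K_Z\ge\lambda_0^2/(\lambda_0+\sigma^2)^2$ for all sites. With $x=8\log T$ we get $\ell\to\infty$, and the error probability is eventually at most $3e^{-x/4}=3T^{-2}$. The Borel--Cantelli lemma completes the proof. \hfill$\square$

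\subsection{Proof of Theorem \ref{th3}}
\label{pth3}

Write $p=2s/d$. Comparison with an integral gives, for $m=1,2,3$ and $N\ge0$,
\begin{equation}
\sum_{n>N}\Gamma_n\lambda_n^m\le\theta^m\int_{\kk(N)}^\infty y^{-m(1+p)}dy\le C\,\kk(N)\lambda_N^m.
\label{tail}
\end{equation}

\noindent\emph{Part (b).} The matrix $\sum_{n\le N}\lambda_n\mathbf{P}_n$ has rank at most $\kk(N)$. By (\ref{add}) and (\ref{tail}), the remaining part of $\Sigma$ has trace at most $C\theta M\kk(N)^{-p}$. By Weyl's inequality, this also bounds $\sum_{i>\kk(N)}\mu_i$. Hence, for $\sigma>0$,
\[
K_Z\le\kk(N)+C\theta M\kk(N)^{-p}/\sigma^2.
\]
Choose $N$ with $\kk(N)\asymp(\theta M/\sigma^2)^{1/(1+p)}$. Since always $K_Z\le M$, we get $K_Z\le CK_*$ for all sites. Apply Proposition \ref{pr2} with $K=CK_*$, and note that $\rho(T,K_*)\le2$. The two fields do not depend on the sites, so the total variation bound can be averaged over a random design.

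\medskip
\noindent\emph{Part (a).} Put $\epsilon=\delta/5$ and $e_j=M\lambda_{N_j}=\theta Mk_j^{-1-p}$. By (\ref{add}),
\[
8\le k_j/k_{j-1}\le C,\qquad 8\le e_{j-1}/e_j\le C,\qquad cM\le k_J\le M.
\]

\noindent\emph{Step 1. The design.} Let $\Sigma_j=\sum_{n>N_{j-1}}\lambda_n\mathbf{P}_n$, with $N_{-1}=-1$. Then $Q_j\Sigma Q_j=Q_j\Sigma_jQ_j$. By (\ref{tail}), the sums $t_m=\sum_{n>N_{j-1}}\Gamma_n\lambda_n^m$ satisfy $t_m\le Ck_j(e_j/M)^m$. Expand the traces according to which site indices coincide. Using (\ref{add}), orthonormality and $k_j\le M$, we find
\begin{equation}
\begin{aligned}
\tr\Sigma_j&=Mt_1\le Ck_je_j,\\
E\tr\Sigma_j^2&\le Mt_1^2+M^2t_2\le Ck_je_j^2,\\
E\tr\Sigma_j^3&\le Mt_1^3+3M^2t_1t_2+M^3t_3\le Ck_je_j^3.
\end{aligned}
\label{traces}
\end{equation}

Let $G_j=\mathbf{B}_j'\mathbf{B}_j/M$, so that $G_0=1$. By (\ref{add}), $\tr G_j=k_j$ and $E\|G_j-I\|_F^2\le k_j^2/M$. Also $\|G_j\|_F^2=k_j+\|G_j-I\|_F^2$. The event
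\[
\Omega_1=\{\|G_j\|_F^2\le2k_j\ \text{for all}\ j\le J\}
\]
thus fails with probability at most $\sum_{1\le j\le J}k_j/M\le2\epsilon$.

On $\Omega_1$ we have $\operatorname{rank}\mathbf{B}_j\ge(\tr G_j)^2/\|G_j\|_F^2\ge k_j/2$, while $\operatorname{rank}\Pi_{j-1}\le k_j/8$. Since $\Sigma\succeq\lambda_{N_j}\mathbf{B}_j\mathbf{B}_j'$,
\[
\tau_j:=\tr(Q_j\Sigma)\ge e_j\big(k_j-\|\Pi_{j-1}\|_F\|G_j\|_F\big)\ge k_je_j/2.
\]
Therefore, on $\Omega_1$ and for all $j\le J$,
\begin{equation}
k_j/4\le\tr Q_j\le k_j,\qquad k_je_j/2\le\tau_j\le Ck_je_j.
\label{design}
\end{equation}

\noindent\emph{Step 2. The variances $\widehat v_j$.} By (iv), the function $|1-e^{i\omega}|^2f_n(\omega)$ is at most $C\lambda_n$, and its integral is at least $c\lambda_n$. The conditional mean of $\widehat v_j$ given the sites is thus of exact order $(\tau_j+\sigma^2\tr Q_j)/k_j$. On $\Omega_1$, this has the order of $e_j+\sigma^2$.

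The conditional covariance matrix of the stacked vectors $Q_j(\mathbf{Y}_{t+1}-\mathbf{Y}_t)$ is dominated by $CI_{T-1}\otimes Q_j(\Sigma_j+\sigma^2I)Q_j$. By Lemma \ref{lem3}, on $\Omega_1$, the conditional probability that $\widehat v_j$ differs from its conditional mean by more than half of that mean is at most
\[
\frac{C(\tr\Sigma_j^2+k_j\sigma^4)}{Tk_j^2(e_j+\sigma^2)^2}.
\]
By (\ref{traces}), the expectation of this bound is at most $C/(Tk_j)$. The sum over $j$ is at most $C/T\le\epsilon$, for $T\ge T_0$ and $T_0$ large. So there are a constant $\Lambda\ge1$ and an event $\Omega_2\subset\Omega_1$, of probability at least $1-3\epsilon$, on which
\begin{equation}
\Lambda^{-1}(e_j+\sigma^2)\le\widehat v_j\le\Lambda(e_j+\sigma^2),\qquad 0\le j\le J.
\label{pilot}
\end{equation}

\noindent\emph{Step 3. The selected resolution.} Let $e_*=e_J+\sigma^2$ and $j_*=\min\{j:e_j\le e_*\}\le J$. On $\Omega_2$,
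\[
\widehat v_{j_*}\le2\Lambda e_*\le2\Lambda^2\widehat v_J,\qquad e_{\widehat\jmath}\le\Lambda\widehat v_{\widehat\jmath}\le2\Lambda^4e_*.
\]
Thus $\widehat\jmath$ lies in the deterministic set $\mathcal{J}=\{j\le j_*:e_j\le2\Lambda^4e_*\}$.

We have $e_{j_*}\ge ce_*$. For $j_*\ge1$ this follows from $e_{j_*-1}>e_*$, and for $j_*=0$ from $\sigma^2\le\theta M=e_0$. Hence $e_j\asymp e_*$ on $\mathcal{J}$, and $|\mathcal{J}|\le C_2$ for a constant $C_2\ge1$. For $j\in\mathcal{J}$ it follows that
\begin{equation}
\sigma^2\le Ce_j,\qquad k_j\asymp(\theta M/e_*)^{1/(1+p)}\asymp K_*.
\label{level}
\end{equation}

\noindent\emph{Step 4. The test.} By (\ref{traces}) and Markov's inequality, there is an event $\Omega_3$, determined by the sites and of probability at least $1-\epsilon$, on which $\tr\Sigma_j^m\le Ck_je_j^m$ for $m=2,3$ and all $j\in\mathcal{J}$. On $\Omega_1\cap\Omega_3$, for $j\in\mathcal{J}$,
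\[
\|Q_j(\Sigma+\sigma^2I)Q_j\|_F\le Ce_jk_j^{1/2},\qquad \|Q_j\Sigma Q_j\|\le Ce_jk_j^{1/3}.
\]
By (\ref{design}), the projection $Q_j$ then satisfies (\ref{Qcond}) with $K=c_2k_j$, for a constant $c_2>0$.

Let $x=(\kappa C_2/\epsilon)^{1/2}$. Choose $c_1$ so small that $\ell_j\le\ell_*(c_2k_j,x)$. Then enlarge $T_0$ so that $\ell_j\ge\ell_0$. Apply Proposition \ref{pr1}, given the sites, to each $j\in\mathcal{J}$. Outside a further event of probability $\epsilon$, its conclusions hold for all $j\in\mathcal{J}$. With total probability at least $1-5\epsilon=1-\delta$, they hold for $j=\widehat\jmath$, together with (\ref{design})--(\ref{level}). In particular, $k_{\widehat\jmath}\widehat v_{\widehat\jmath}\asymp\tau_{\widehat\jmath}$.

On this event, under $H_0$, we have $D(Q_{\widehat\jmath},\ell_{\widehat\jmath})\le C_0\tau_{\widehat\jmath}\ell_{\widehat\jmath}^{-r}$. So (\ref{adaptive}) fails if $C_1$ is large. Under the alternative,
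\[
D(Q_{\widehat\jmath},\ell_{\widehat\jmath})\ge\tau_{\widehat\jmath}\,(c_0l_\alpha-C_0\ell_{\widehat\jmath}^{-r}),\qquad \ell_{\widehat\jmath}^{-r}\le C\rho(T,K_*).
\]
So (\ref{adaptive}) holds when $l_\alpha\ge C_\delta\rho(T,K_*)$ with $C_\delta$ large. For $T<T_0$ the test never rejects, and the alternative is empty once $C_\delta\ge T_0^r$. \hfill$\square$

\end{document}
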